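\documentclass[preprint,onecolumn,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}
\begin{frontmatter}
\title{Time-Invariant Liberation Polynomials and a Hautus Test for Multi-Input Delay Systems with Rational Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $\pi$-flat output parameterizes the trajectories of a linear time-varying delay system at the price of inverting a polynomial $\pi$ of the delay operators, whose coefficients in general depend on time. We ask whether $\pi$ can be chosen time-invariant, and which time-invariant polynomials will do. We consider systems of independent equations with finitely many constant delays, coefficients that are rational in time, and at least two inputs; finite advances are allowed. Every such system that is $\pi$-flat has a flat output whose defining operators have a time-invariant denominator and no pole in time. If the system module is torsion free, the time-invariant liberation polynomials, over the field of rational functions, are exactly those that vanish where a time-varying Hautus test fails. These points form an algebraic set of codimension at least two. Examples show that this criterion is false with one input, with torsion, or with meromorphic coefficients.
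\end{abstract}
\end{frontmatter}

\section{Introduction}
A linear delay system is $\pi$-flat when its variables can be recovered from a free output by differentiations, delays, and the inverse of a polynomial $\pi$ of the delay operators, the \emph{liberation polynomial} \cite{Mounier,FM}. The choice of $\pi$ matters. Unless $\pi$ is a monomial, $\pi^{-1}$ is an infinite series of delays, which may or may not be summable.

For time-invariant systems this choice is well understood \cite{Mounier,FM,CQR}. The localized system module is projective exactly when $\pi$ vanishes wherever the system matrix loses rank, as in the Hautus test \cite{Hautus}.

For time-varying systems, Cazaurang, L\'evine and Morio \cite{CLM} related $\pi$-flatness to the hyper-regularity of the system matrices, and pointed out that their method applies to several delays. The criterion took its final form in the work of Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM}. In both papers $\pi$ is the common denominator that the algorithm happens to produce. It may depend on time, its powers need not form an Ore set \cite[Example~4]{ACLM}, and the defining operators may have poles in time. For polynomial coefficients, projectivity can be tested by homological methods \cite{CQR}. In the absence of delays, Stafford's theorem \cite{Stafford} turns projectivity into flatness when there are at least two inputs \cite{QR}.

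In every example of \cite{CLM}, including the time-varying one, $\pi$ has constant coefficients. We ask whether this can always be arranged, and which polynomials with constant coefficients are admissible. To our knowledge, neither question has been considered for time-varying systems. We answer both for systems with rational coefficients, at least two inputs, and any finite number of constant delays.

Our main contributions, for this class, are the following. (1) Every $\pi$-flat system has a flat output whose defining operators are polynomial in time, with a time-invariant denominator. (2) For torsion free systems, the admissible time-invariant polynomials are characterized by a Hautus test. The idea is to exchange the roles of the variables. We regard time as a derivation of the commutative ring of time-invariant operators, and locate the obstructions to flatness on the spectrum of that ring. This also gives a rigidity statement for overdetermined differential-difference systems which, for real coefficients, contains the shift case of the reduction theorem of Sch\"afke and Singer \cite[Theorem~2]{SS}.

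Section~\ref{statement-sec} sets up the problem, and Section~\ref{main-sec} contains the main results. Section~\ref{ex-sec} illustrates the test and shows that its three hypotheses are needed. The more technical proofs are in the Appendix.

\section{Problem Statement}\label{statement-sec}
Let $K=\RR(t)$, $\partial=\frac{d}{dt}$, and $\delta_if(t)=f(t-\tau_i)$ for $i=1,\ldots,s$, with $s\geq1$. The delays $\tau_i>0$ are linearly independent over $\mathbb Q$. This is no restriction, because we allow the advances $\delta_i^{-1}$ throughout. We write $\delta=(\delta_1,\ldots,\delta_s)$ and study
\begin{equation}\label{sys}
Ax=Bu,
\end{equation}
where $A$ and $B$ are $n\times n$ and $n\times m$ matrices over $K[\delta^{\pm1},\partial]$. We put $S=(A,-B)$, $w=(x,u)$ and $q=n+m$. As in \cite{ACLM}, \emph{$S$ is always assumed to have full row rank}.

\begin{ex}\label{ex1}
For nonzero $k\in\RR[t]$ and $\psi\in\RR[\delta]$, consider
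\begin{equation}\label{ex1-eq}
\dot x_1=k(t)\,\psi(\delta)\,u_1,\qquad \dot x_2=u_2.
\end{equation}
With $\psi=\delta-\delta^2$, the first equation is the implicit form of the guiding example of \cite{CLM}. The obvious flat output $y=x$ gives $u_1=\psi^{-1}k^{-1}\dot y_1$. It requires the inverse of $\psi$ and is singular at the zeros of $k$.
\end{ex}

\subsection{Algebraic Framework}
Standard facts on noncommutative Noetherian rings can be found in \cite{MR}.

\subsubsection{Rings of Operators}
We use the Noetherian domains
$$\cO=\RR[\delta^{\pm1},\partial]\subset\cA=\RR[t][\delta^{\pm1},\partial]\subset\cR=K[\delta^{\pm1},\partial]\subset\cT=K(\delta)[\partial].$$
The ring $\cR$ is the Ore localization of $\cA$ at $\RR[t]\setminus\{0\}$. The principal ideal domain $\cT$ is an Ore localization of $\cR$. We denote their common skew field of fractions by $\cQ$.

The ring $\cO$ is commutative, with field of fractions $F$. Its elements are functions on $X=\CC\times(\CC^*)^s$: at $p=(\lambda,c)$, put $\partial=\lambda$ and $\delta_i=c_i$. The commutator $v(f)=tf-ft$ is a derivation of $\cO$, with
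$$v(\partial)=-1,\qquad v(\delta_i)=\tau_i\delta_i,$$
and $\cA=\cO[t]$ is the corresponding ring of differential polynomials.

For every ring of fractions $\cO'$ of $\cO$, the ring $\cO'[t]$ is an Ore localization of $\cA$, and localizing an $\cA$-module amounts to localizing it over $\cO$. The map fixing $\cO'$ and sending $t$ to $-t$ is an anti-automorphism of $\cO'[t]$. For $0\neq g\in\cO$, the subscript in $\cO_g$, $\cA_g$, $M_g$ denotes localization at the powers of $g$, and $X_g=\{p\in X: g(p)\neq0\}$.

\begin{lem}\label{simple}
(a) The only $v$-stable ideals of $\cO_g$ are $0$ and $\cO_g$.

(b) A right $\cA$-module which is $\cO$-torsion has no $\RR[t]$-torsion.
\end{lem}
\begin{proof}
(a) It suffices to treat $\cO$. The spaces $\RR[\partial]\delta^\alpha$, $\alpha\in\mathbb Z^s$, are the generalized eigenspaces of $v$, for the distinct eigenvalues $\sum\alpha_i\tau_i$. A nonzero stable ideal therefore contains an eigenvector $\delta^\alpha$, which is a unit.

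(b) If $e$ is killed by a nonzero element of $\RR[t]$, then $e\cA$ is finitely generated over $\cO$. Its annihilator in $\cO$ is thus nonzero. It is also $v$-stable, so $e=0$.
\end{proof}

\subsubsection{Test Modules, Hautus Locus}\label{test-sec}
The rule $t^if=\sum_{j\geq0}\binom ij v^j(f)t^{i-j}$, $i\in\mathbb Z$, defines the ring $\cO_g((t^{-1}))$ of formal pseudo-differential series $\sum_{i\leq d}f_it^i$. It is a subring of the skew field $F((t^{-1}))$, which contains $\cA$ and hence $\cQ$.

Fix $p\in X_g$. After complexification, the series whose coefficients $f_i$ all vanish at $p$ form a right ideal, with quotient $\CC((t^{-1}))$. Thus $\CC((t^{-1}))$ is a right $\cO_g((t^{-1}))$-module. Functions of $t$ act on it by multiplication, and $f\in\cO_g$ acts by
\begin{equation}\label{action}
z\cdot f=\sum_{j\geq0}\frac{(v^jf)(p)}{j!}\,z^{(j)}.
\end{equation}
In particular,
$$z\cdot\partial=\lambda z-\dot z,\qquad z\cdot\delta_i=c_i\,z(t+\tau_i).$$
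The rational functions form an $\cR$-submodule, denoted by $\CC(t)_p$. The polynomials form an $\cA_g$-submodule $\CC[t]_p=\CC_p\otimes_{\cO_g}\cA_g$, where $\CC_p$ is $\CC$ with $f$ acting as $f(p)$.

\begin{defn}
The \emph{Hautus locus} $H$ of (\ref{sys}) is the set of $p\in X$ such that $z\cdot S=0$ for some nonzero row $z\in\CC(t)_p^{1\times n}$.
\end{defn}
When $c_i=e^{-\lambda\tau_i}$ for all $i$, the condition says that $z(t)e^{-\lambda t}$ solves the adjoint system. For time-invariant $S$, the leading coefficient of $z$ at infinity shows that $H$ is the set where $S(p)$ loses rank.

\subsubsection{Supports, Freeness}
Let $M$ be a finitely generated right $\cA_g$-module which is $\cO$-torsion, and let $I\neq0$ be the annihilator in $\cO_g$ of a finite set of generators. A localization $M\otimes\cO'$ vanishes if and only if $I\cO'=\cO'$. Hence the zero set of $I$ in $X_g$ depends only on $M$. We denote it by $\Supp M$.

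The next two propositions are proved in the Appendix.

\begin{prop}\label{supp-prop}
For such a module, $\Supp M=\{p\in X_g:\Hom_{\cA_g}(M,\CC[t]_p)\neq0\}$.
\end{prop}

\begin{prop}\label{free-prop}
Every finitely generated stably free $\cA_g$-module of rank at least two is free.
\end{prop}

Proposition~\ref{free-prop} is the analogue of Stafford's theorem on Weyl algebras \cite{Stafford}; see \cite{CH} for related results on other rings of differential operators. We prove it because we know of no reference covering rank two for $\cA_g$.

\begin{prop}\label{Z-prop}
Let $L$ be a finitely generated torsion free left $\cA$-module. The right modules $N_i=\Ext^i_\cA(L,\cA)$, $i\geq1$, are $\cO$-torsion, and $Z(L)=\bigcup_{i\geq1}\Supp N_i$ is an algebraic set of codimension at least two, possibly empty. If $L$ has rank at least two, then $L_g$ is free if and only if $g$ vanishes on $Z(L)$.
\end{prop}
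\begin{proof}
The associated graded ring of $\RR[\delta,\partial][t]$ for the total degree is a polynomial ring. Finitely generated modules over $\RR[\delta,\partial][t]$ therefore have finite free resolutions, and by localization so does $L$. Thus the $N_i$ are finitely generated, almost all zero, and their formation commutes with localization.

Let $\mathfrak p\subset\cO$ be a prime of height one. By Lemma~\ref{hered} of the Appendix, $L_{\mathfrak p}$ is projective, so $(N_i)_{\mathfrak p}=0$. This proves the first assertion.

By the Nullstellensatz, $g$ vanishes on $Z(L)$ if and only if $\Ext^i(L_g,\cA_g)=0$ for all $i\geq1$. For a module with a finite free resolution, this is equivalent to being stably free. Proposition~\ref{free-prop} concludes the proof.
\end{proof}

\subsection{Liberation Polynomials and Pole-Free Flat Outputs}
The system module is $\Lambda=\cR^{1\times q}/\cR^{1\times n}S$. It has rank $m$ and is generated by the components of $w$. The matrix $S$ is \emph{hyper-regular} if its Smith-Jacobson form over $\cT$ is $(I_n,0)$, that is, if $\cT\otimes\Lambda$ is free. This is the $\pi$-flatness criterion of \cite[Theorem~1]{ACLM}. It holds whenever $\Lambda$ is torsion free.

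A \emph{time-invariant polynomial} is a nonzero $\pi\in\RR[\delta]$. We write $\cR_\pi$ for the subring of $\cT$ generated by $\cR$ and $\pi^{-1}$.

\begin{defn}
(i) $\pi$ is a \emph{liberation polynomial} if $\cR_\pi\otimes_\cR\Lambda$ is free.

(ii) A \emph{pole-free $\pi$-flat output} is a basis $y$ of $\cT\otimes\Lambda$ such that
$$y=Pw,\qquad w=Qy,\qquad P\in\cA_\pi^{m\times q},\quad Q\in\cA_\pi^{q\times m}.$$
\end{defn}
Item (i) is the definition used in \cite{CLM}, here over the ground field $\RR(t)$. As advances are allowed, our $\pi$ corresponds to their $\delta_1\cdots\delta_s\pi$. Item (ii) means that $\pi^jP$ and $\pi^jQ$ have polynomial coefficients in $t$ and no denominator, for some $j$.

\section{Main Results}\label{main-sec}

\begin{thm}\label{thm1}
Assume that system (\ref{sys}), with rational coefficients, has $m\geq2$ inputs and that $S$ is hyper-regular. Then it has a pole-free $\pi$-flat output for some time-invariant $\pi$. The polynomials $\pi$ with this property are those that vanish on a certain algebraic set $Z\subset X$ of codimension at least two.
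\end{thm}
\begin{proof}
Let $L$ be the $\cA$-submodule of $\cT\otimes\Lambda$ generated by the components of $w$. It is torsion free of rank $m$, and $L_\pi$ is the $\cA_\pi$-submodule generated by the same elements. A pole-free $\pi$-flat output is therefore the same thing as a basis of $L_\pi$. Apply Proposition~\ref{Z-prop}, with $Z=Z(L)$.

Since $\dim Z\leq s-1$, some nonzero $\pi_0\in\CC[\delta]$ vanishes on the projection of $Z$ to $(\CC^*)^s$. The product of $\pi_0$ by its conjugate is a suitable $\pi$.
\end{proof}

\begin{thm}[Hautus test]\label{thm2}
Assume that system (\ref{sys}), with rational coefficients, has a torsion free module $\Lambda$. Then $H$ is an algebraic set of codimension at least two. If moreover $m\geq2$, the following are equivalent for a time-invariant polynomial $\pi$:
\begin{itemize}
\item[(a)] $\pi$ vanishes on $H$;
\item[(b)] $\pi$ is a liberation polynomial;
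\item[(c)] the system has a pole-free $\pi$-flat output.
\end{itemize}
In particular, for $m\geq2$, $\Lambda$ is free if and only if $H=\emptyset$.
\end{thm}
\begin{proof}
Let $L$ be as in the previous proof and $N_i=\Ext^i_\cA(L,\cA)$. Since $\Lambda$ is torsion free, $L\subset\Lambda$ and $\Lambda=\cR\otimes_\cA L$. Hence $N_i\otimes_\cA\cR=\Ext^i_\cR(\Lambda,\cR)$. As $S$ has full row rank, this module is zero for $i\geq2$, and for $i=1$ it is
$$N=\cR^n/S\cR^q.$$
Each $N_i$, $i\geq 1$, is $\cO$-torsion by Proposition~\ref{Z-prop}, so it embeds in $N_i\otimes\cR$ by Lemma~\ref{simple}(b). Thus $N_i=0$ for $i\geq2$, and $Z(L)=\Supp N_1$.

The solutions of $z\cdot S=0$ at $p$ form the space
$$\Hom_\cR(N,\CC(t)_p)=\Hom_\cA(N_1,\CC(t)_p).$$
Any image of $N_1$ in $\CC(t)_p/\CC[t]_p$ is both $\cO$-torsion and $\RR[t]$-torsion, hence zero. The above space is therefore $\Hom_\cA(N_1,\CC[t]_p)$, and Proposition~\ref{supp-prop} gives
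$$H=\Supp N_1=Z(L).$$
This proves the first assertion and, by the proof of Theorem~\ref{thm1}, the equivalence of (a) and (c).

Next, (c) implies (b) because $\cR_\pi\otimes_\cR\Lambda=\cR_\pi\otimes_{\cA_\pi}L_\pi$. This step holds for every $m$.

Finally, assume (b). The presentation of $\cR_\pi\otimes\Lambda$ splits, so $SG=I_n$ for some matrix $G$ over $\cR_\pi$. Inside $F((t^{-1}))$, the ring $\cO_\pi((t^{-1}))$ contains $\cA$, $K$ and $\pi^{-1}$, hence $\cR_\pi$. Let $\pi(p)\neq0$. By Section~\ref{test-sec}, $G$ acts on rows over $\CC((t^{-1}))$, and $z\cdot S=0$ implies $z=(z\cdot S)\cdot G=0$. So $p\notin H$, which is (a).
\end{proof}

We draw three consequences. The first concerns motion planning. Let $\cE$ be the space of smooth functions on $\RR$ whose support is bounded on the left. Unlike in \cite{ACLM}, signals are not allowed to have singular times. We clear denominators in (\ref{sys}), so that $S$ has entries in $\cA$.

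\begin{cor}
Under the assumptions of Theorem~\ref{thm1}, the operator $Q$ of a pole-free $\pi$-flat output is a bijection from $\cE^m$ onto $\{w\in\cE^q:Sw=0\}$, with inverse $P$.
\end{cor}
\begin{proof}
A nonzero $\rho\in\RR[t][\delta^{\pm1}]$ is injective on $\cE$, since only its least delayed term contributes near the beginning of the support. A time-invariant $\pi$ is bijective on $\cE$, by a locally finite geometric series. For each relation $r\in\cA^{1\times q}$ between the generators of $L$, there is such a $\rho$ with $\rho r\in\cA^{1\times n}S$. Every solution in $\cE^q$ thus satisfies $rw=0$. The solutions therefore form the space $\Hom_\cA(L,\cE)=\Hom_{\cA_\pi}(L_\pi,\cE)$, and $L_\pi$ is free with basis $y$.
\end{proof}

\begin{cor}
Assume that $\Lambda$ is torsion free, that $m\geq2$, and that the coefficients of $S$ have finite limits as $t\to\infty$, forming a time-invariant matrix $S_\infty$. Every time-invariant $\pi$ that vanishes where $\operatorname{rank}S_\infty(p)<n$ is a liberation polynomial of (\ref{sys}).
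\end{cor}
\begin{proof}
If $z\cdot S=0$ with $z\neq0$, then by (\ref{action}) the leading coefficient of $z$ at infinity is a left null vector of $S_\infty(p)$.
\end{proof}

The third consequence concerns overdetermined systems.

\begin{cor}\label{rigid}
Let $N$ be a finitely generated right $\cR$-module such that $\Hom(N,\cR)=\Ext^1(N,\cR)=0$. Then $N$ has generators killed by an ideal of time-invariant operators whose zero set has codimension at least two.
\end{cor}
\begin{proof}
Write $N=\cR^n/S\cR^q$. The first condition says that $S$ has full row rank. The second implies, by dualizing a free resolution of $N$, that $\Lambda$ embeds in a free module. By the proof of Theorem~\ref{thm2}, the generators of $N_1$ have the required property.
\end{proof}

\begin{rem}
Let $N$ be finite-dimensional over $K$, as in \cite{SS}. Each element of $N$ is killed by a monic element of $K[\partial]$ and by a nonzero element of each $K[\delta_i]$. An element of $\cQ/\cR$ with these properties lies in $\cT/\cR$, and is zero by division by the monic operator. Hence $\Ext^1(N,\cR)=\Hom(N,\cQ/\cR)=0$, and Corollary~\ref{rigid} applies.

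Clear denominators in the operators killing a generator of $N_1$. Their leading coefficients in $t$ vanish at every $p$ for which that generator has a nonzero image in $\CC[t]_p$. So $\Supp N_1$ is finite. Choose a squarefree $f\in\RR[\partial]$ vanishing on it. Then $v(f)$ acts invertibly on $N_1$, and Lemma~\ref{kash} gives $N=M_0\otimes_\RR K$, with $M_0$ stable under $\partial$ and the $\delta_i$. For $s=1$, this is the reduction to constant coefficients of \cite[Theorem~2, case~S]{SS}, over $\RR$. For $s\geq2$, Corollary~\ref{rigid} also covers modules of infinite dimension over $K$.
\end{rem}

\section{Examples}\label{ex-sec}

\subsection{The Introductory Example Revisited}
Consider (\ref{ex1-eq}), with $d=\deg k$. The right ideal $\partial\cA+k\psi\cA$ is stable under commutation with $\partial$, so it contains $\psi$. Suppose that a row over $\cA$ equals $\phi S$, with $\phi$ over $\cQ$. Then $\phi\partial$ and $\phi\psi$ have entries in $\cA$, and so has $\phi$, because $\partial$ and $\psi$ are coprime in $\cO$. Hence $\Lambda$ is torsion free.

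For $z\neq0$, the equation $z\cdot S=0$ forces $z_2=0$ and $\dot z_1=\lambda z_1$. So $\lambda=0$ and $z_1$ is constant. The remaining condition is $k\cdot\psi=0$, and (\ref{action}) gives
$$H=\{(0,c):\ \psi(c)=(v\psi)(c)=\cdots=(v^d\psi)(c)=0\}.$$

For $\psi=\delta-\delta^2$ and $d\geq1$, $H$ is empty. With the second input, both the series $(1-\delta)^{-1}$ and the division by $k$ that occur in \cite{CLM} can be avoided.

Now let $\psi=1+\delta_1+\delta_2$, with $\tau_1<\tau_2$. For $d=0$, $\pi$ must be a multiple of $\psi$. For $d\geq2$, $\pi=1$ is admissible. For $d=1$, $H$ is the single point with $\lambda=0$ and $c=(\tau_2,-\tau_1)/(\tau_1-\tau_2)$. Thus $\pi=1$ is not admissible, but
$$\pi=1+(1-\tau_1/\tau_2)\,\delta_1$$
is. This polynomial involves only one delay and, unlike $\psi$, has a summable inverse. Explicitly, for $k=t$, put $S_1=(\partial,-t\psi)$ and
$$G=\left[\binom{t\psi}{\partial}(t+\tau_2)+\binom01\right](\tau_2\pi)^{-1}.$$
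Since $\tau_2\psi-v(\psi)=\tau_2\pi$, we have $S_1G=1$. By the device of \cite{QR2}, $y=(x_1,u_1)^T-Gx_2$ is a pole-free $\pi$-flat output, with $x_2=-S_1y$.

\subsection{A Single-input Example}
Let $s=1$, $\ell=\delta-t$, and consider $\dot x=\ell u$. Since $\ell\partial-\partial\ell=1$, the matrix $S$ is right invertible. Hence $\Lambda$ is torsion free and $H=\emptyset$. We show that \emph{no} time-invariant $\pi$ is a liberation polynomial. As (c) implies (b), the condition $m\geq2$ is then needed in both theorems.

Let $\cC\subset K(\delta)$ be the ring generated by $K$ and $\RR(\delta)$. Expand its elements in $K((\delta^{-1}))$. The series whose coefficients have degrees in $t$ bounded above form a ring containing $\cC$. Since
$$\ell^{-1}=\sum_{j\geq0}(t+\tau)(t+2\tau)\cdots(t+j\tau)\,\delta^{-j-1},$$
we have $\ell^{-1}\notin\cC$.

The ring $\cC$ is stable under $a\mapsto\partial a-a\partial$, so it is a left module over $\cC[\partial]\supset\cR_\pi$. Suppose that $y$ is a basis of $\cR_\pi\otimes\Lambda$, with $x=Q_1y$ and $u=Q_2y$. Both $x$ and $y$ are bases of $\cT\otimes\Lambda$, so $Q_1$ has degree zero in $\partial$. Comparing leading coefficients in $\partial Q_1=\ell Q_2$ gives $Q_1=\ell a$ with $a\in\cC$. The solution $(x,u)=(1,0)$ defines a homomorphism $\cR_\pi\otimes\Lambda\to\cC$. If $\eta$ is the image of $y$, then $1=\ell a\eta$, a contradiction.

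The same operator shows that Theorem~\ref{thm2} needs torsion freeness. The system $\ell x_1=0$, $\dot x_2=u_1$, $\dot x_3=u_2$ is hyper-regular. Its locus $H$ is empty, since $cz(t+\tau)=tz(t)$ has no nonzero rational solution. But a right inverse of $S$ over $\cR_\pi$ would give $\ell^{-1}\in\cC$.

\subsection{An Example with Meromorphic Coefficients}
In this example only, let $K$ be the field of meromorphic functions on $\RR$, as in \cite{CLM}. Let $s=2$, and let $a(t)=\sin\omega t$ have least period $\tau_1$. The operators $\alpha=1-\delta_1$ and $\beta=\delta_2-a$ commute. Consider
$$\alpha x_1=\beta u_1,\qquad \dot x_2=u_2.$$
With $\cR_0=K[\delta_2^{\pm1},\partial]$, we have $\cR=\cR_0\oplus\cR\alpha=\cR_0\oplus\alpha\cR$.

By the first decomposition, $r_1\beta+r_2\alpha=0$ implies $(r_1,r_2)\in\cR(\alpha,-\beta)$. Thus $\Lambda\cong(\cR\beta+\cR\alpha)\oplus\cR$ is torsion free. By the second, $1\in\alpha\cR+\beta\cR$ would make $\beta$ a unit of $\cR_0$, which it is not. Thus $\Lambda$ is not free.

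Nevertheless, $z\cdot S=0$ has no nonzero meromorphic solution at any $p$. It requires $z_2=0$ and
$$z_1(t)=c_1z_1(t+\tau_1),\qquad c_2z_1(t+\tau_2)=a(t)z_1(t).$$
If $z_1\neq0$, the first equation makes its real divisor $\tau_1$-periodic. Counting zeros and poles over a period in the second equation gives $0=2$.

\section{Concluding Remarks}
For $\pi$-flat systems with rational coefficients and at least two inputs, time-varying denominators and singular times can always be removed by a change of flat output. In the torsion free case, the remaining obstruction is the algebraic set $H$, just as for time-invariant systems. We have not bounded the orders of $P$ and $Q$, nor the power of $\pi$ that they involve. We also leave open whether a time-invariant liberation polynomial exists for every torsion free multi-input system with meromorphic coefficients and two incommensurate delays.

\appendix
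\section*{Appendix}

\section{Torsion Modules}
The first lemma is a form of Kashiwara's lemma (see \cite[Section~1.6]{HTT}). The second is a special case of known results on global dimension \cite{Goodearl}. We include the short proofs.

\begin{lem}\label{kash}
Let $\cO'$ be a ring of fractions of $\cO$, and let $f\in\cO'$ be such that $v(f)$ is a unit. Let $M$ be a right $\cO'[t]$-module in which every element is killed by a power of $f$, and let $M_0=\{e\in M:ef=0\}$. Then $M_0\otimes_{\cO'}\cO'[t]\to M$ is bijective.
\end{lem}
\begin{proof}
Put $\theta=t\,v(f)^{-1}$. Its powers form an $\cO'$-basis of $\cO'[t]$, and $\theta f-f\theta=1$. Hence $e\theta^if=i\,e\theta^{i-1}$ for $e\in M_0$. Multiplying a relation $\sum_{i\leq j}e_i\theta^i=0$, with $e_i\in M_0$, by $f^j$ gives $e_j=0$. This proves injectivity.

For surjectivity, use induction on the power of $f$ killing $e$. We may then write $ef=\sum e_i\theta^i$ with $e_i\in M_0$, and $e-\sum e_i\theta^{i+1}/(i+1)$ lies in $M_0$.
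\end{proof}

\begin{lem}\label{hered}
If $\mathfrak p\subset\cO$ is a prime of height one, every finitely generated torsion free left $\cO_{\mathfrak p}[t]$-module is projective.
\end{lem}
\begin{proof}
Write $\mathfrak p=f\cO$ and $V=\cO_{\mathfrak p}$, a discrete valuation ring. By Lemma~\ref{simple}(a), $v(f)$ is a unit of $V$.

Let $M$ be a right $V[t]$-module. By Lemma~\ref{kash}, its $V$-torsion submodule is $M_0\otimes_VV[t]$, which has flat dimension at most one. The quotient $M'$ is flat over $V$. The standard exact sequence
$$0\to M'\otimes_VV[t]\to M'\otimes_VV[t]\to M'\to0,$$
whose first map is $e\otimes b\mapsto et\otimes b-e\otimes tb$, is thus a flat resolution.

So $\operatorname{Tor}_2$ vanishes identically over $V[t]$, and submodules of free modules are flat. A finitely generated torsion free module over a Noetherian domain embeds in a free module. It is therefore flat and finitely presented, hence projective.
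\end{proof}

\begin{lem}\label{bound}
Let $0\neq b\in\cA_g$. There is an integer $\mu$ such that, for every $p\in X_g$, the solutions $z\in\CC[t]_p$ of $z\cdot b=0$ form a space of dimension at most $\mu$. If $b\in\cO_g$, they have degree less than $\mu$, and they are zero when $b(p)\neq0$.
\end{lem}
\begin{proof}
Write $b=\sum_{i=0}^df_it^i$ with $f_d\neq0$. By Lemma~\ref{simple}(a), there is $\mu$ such that $f_d,vf_d,\ldots,v^\mu f_d$ generate the unit ideal. Let $o_i$ be the least $j$ with $(v^jf_i)(p)\neq0$, or $\infty$ if there is none. Then $e=\max_i(i-o_i)\geq d-\mu$.

If $z$ is monic of degree $\nu$, then by (\ref{action}) the coefficient of $t^{\nu+e}$ in $z\cdot b$ is
$$\chi(\nu)=\sum_{i:\ i-o_i=e}(v^{o_i}f_i)(p)\binom{\nu}{o_i}.$$
The $o_i$ in this sum are distinct and at most $\mu$. So $\chi$ is a nonzero polynomial of degree at most $\mu$, and the nonzero solutions have at most $\mu$ different degrees. If $d=0$, then $\chi(\nu)=0$ means $\nu<o_0$.
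\end{proof}

\begin{proof}[Proof of Proposition~\ref{supp-prop}]
Let $Y$ be the set of $p\in X_g$ with $\Hom(M,\CC[t]_p)\neq0$. Applying Lemma~\ref{bound} to the elements of $I$ shows that $Y\subset\Supp M$. It also shows that the images of the generators of $M$ have degrees bounded independently of $p$. So $\Hom(M,\CC[t]_p)$ is the kernel of a finite matrix over $\cO_g$ evaluated at $p$, and $Y$ is Zariski closed. It remains to show that $Y$ is dense in $\Supp M$.

Let $\mathfrak p$ be a minimal prime over $J=\sqrt I$. We claim that $v(J)\not\subset\mathfrak p$. Choose $b\notin\mathfrak p$ lying in all the other minimal primes. For $a\in\mathfrak p$ we have $ab\in J$. If $v(J)\subset\mathfrak p$, then $v(a)b+av(b)\in\mathfrak p$, so $v(a)\in\mathfrak p$. This contradicts Lemma~\ref{simple}(a).

Take $f\in J$ with $h=v(f)\notin\mathfrak p$, and let $\cO'=\cO_g[h^{-1}]$. The elements of $M$ killed by a power of $f$ form a submodule containing the generators. Lemma~\ref{kash} therefore gives
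$$M\otimes\cO'=M_0\otimes_{\cO'}\cO'[t].$$
As $\cO'[t]$ is free over $\cO'$, the $\cO'$-module $M_0$ is finitely generated, and it has the same support as $M\otimes\cO'$.

Let $p$ be a zero of $\mathfrak p$ with $h(p)\neq0$. Nakayama's lemma gives a nonzero map $M_0\to\CC_p$. It induces a nonzero map $M\otimes\cO'\to\CC[t]_p$, whose restriction to $M$ is nonzero. So $p\in Y$, and such points are dense in the zero set of $\mathfrak p$.
\end{proof}

\section{Stably Free Modules}
\begin{proof}[Proof of Proposition~\ref{free-prop}]
Let $(b_1,\ldots,b_r,a)$ be a right invertible row over $\cA_g$, with $r\geq2$. We show that there are $\gamma_1,\gamma_2\in\cA_g$ such that
$$(b_1+a\gamma_1,\ b_2+a\gamma_2,\ b_3,\ldots,b_r)$$
is right invertible. Elementary column operations then reduce the original row to $(0,\ldots,0,1)$, so its kernel is free. By induction, stably free right modules of rank at least two are free. The anti-automorphism of $\cA_g$ gives the same for left modules.

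We may assume $a\neq0$ and, after using $\gamma_1\in\{0,1\}$, that $b_1\neq0$. Let $d$ be the degree of $b_1$ in $t$, and let $\mu$ be given by Lemma~\ref{bound} for $b_1$. Fix $\kappa>\max(d,s+1+\mu)$. We look for
$$\gamma_2=\alpha(\partial)+\beta(t),$$
with real polynomials $\alpha,\beta$ of degree less than $\kappa$.

Put $b_2'=b_2+a\gamma_2$, and let $M$ be the quotient of $\cA_g$ by the right ideal generated by $b_1,b_2',b_3,\ldots,b_r$. Suppose that $M\neq0$. If a nonzero element $z$ of some right module is killed by these generators, then $z\cdot a\neq0$, because the original row is right invertible.

\emph{Case 1: $M$ is $\cO$-torsion.} Its support is nonempty, so Proposition~\ref{supp-prop} gives $p\in X_g$ and $z\in\CC[t]_p$ with
$$z\cdot b_1=0,\qquad z\cdot a\neq0,\qquad (z\cdot a)\,\beta(t)=-z\cdot(b_2+a\,\alpha(\partial)).$$
For each bound on $\deg z$, the complex solutions $(p,z,\alpha,\beta)$ of these conditions form a constructible set. By Lemma~\ref{bound}, $(p,z)$ ranges over a set of dimension at most $s+1+\mu$. The last equation determines $\beta$ from $(p,z,\alpha)$. The constructible set thus has dimension at most $s+1+\mu+\kappa<2\kappa$.

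\emph{Case 2: $M$ is not $\cO$-torsion.} Then $b_1,b_2',b_3,\ldots,b_r$ have a common left divisor $e$ of positive degree in the principal ideal domain $F[t]$. Write $b_1=ee'$.

Substitute $\partial=\zeta$ and $\delta_i=e^{-\tau_i\zeta}$. This turns $v$ into $-d/d\zeta$, so by Lemma~\ref{simple}(a) it embeds $F$ in the field of meromorphic functions of $\zeta$. The meromorphic germs at a point $\zeta_0$ form a right $F[t]$-module, with $t$ acting as $d/d\zeta$. There, $z\cdot b_1=0$ is a linear differential equation of order $d$. Choose for $\zeta_0$ an ordinary point of it, independently of $\alpha$ and $\beta$. Its solution space $W$ then has dimension $d$.

The map $z\mapsto z\cdot e$ sends $W$ into the solution space of $e'$, whose dimension is less than $d$. Hence some nonzero $z\in W$ is killed by $e$, and so
$$z\cdot a\neq0,\qquad (z\cdot a)\,\alpha(\zeta)=-z\cdot(b_2+a\,\beta(t)).$$
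The complex triples $(z,\alpha,\beta)$ with $z\in W$ that satisfy these conditions form a constructible set, on which $(z,\beta)$ determines $\alpha$. Its dimension is at most $d+\kappa<2\kappa$.

The pairs $(\alpha,\beta)$ with $M\neq0$ thus lie in a countable union of proper algebraic subsets of $\CC^{2\kappa}$. This union meets $\RR^{2\kappa}$ in a null set, so almost every real pair gives $M=0$.
\end{proof}

\end{document}
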